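# Identifiability and Exact Minimax Rates for Time-Varying Coefficients in Nonlinear Scalar Dynamic Models With Rough Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which time-varying coefficients of a scalar differential equation can be recovered from one noisy trajectory, and how accurately. The equation has any order $k$. Its right side is a known smooth nonlinear function of the state, the unobserved derivatives of the state, the covariates, and coefficients of Hölder smoothness $\beta$. The covariates are recorded without error, and those rougher than the coefficients behave locally like fractional Brownian motions, possibly integrated, of index at least $1/2$. At regular points of the model, and for all but finitely many $\beta$, a rank computation assigns to each coefficient a number $w\in[0,1]$. If $w=0$, the coefficient is not identifiable. If $w>0$, its pointwise minimax rate from $n$ observations with Gaussian errors is exactly $n^{-\beta w/(2\beta+2k+w)}$, and a two-stage estimator attains it. We also treat a first-order model with one covariate of index below $\min(1,\beta)$ and an unknown time-varying response function that is analytic in a strip. The response at unobserved covariate values has minimax rate $(\log n)^{-\kappa+o(1)}$, with $\kappa$ explicit.

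KEY WORDS: Differential equation; HIV dynamics; Identifiability; Minimax rate; Rough covariate; Time-varying coefficient.

## 1. INTRODUCTION

The rates that govern an infection change during treatment, and they often must be inferred from the record of one patient. Chen and Wu (2008a) described the viral load $X(t)$ by

$$X'(t)=a_1(t)+a_2(t)\,CD4(t)-cX(t) \tag{1}$$

and estimated both unknown functions from noisy measurements of $X$. More realistic models contain an unknown clearance rate, a saturating drug effect with changing drug sensitivity (Huang, Rosenkranz, and Wu 2003), or an unmeasured compartment of infected cells. In each case one observed curve must determine several unknown curves. We study when it does, in the model

$$X^{(k)}(t)=F\{U(t),a(t)\},\qquad U=(X,\dots,X^{(k-1)},Z_1,\dots,Z_p), \tag{2}$$

$$Y_i=X(t_i)+\sigma e(t_i),\qquad t_i=i/n,\quad i=0,\dots,n. \tag{3}$$

Here $F$ is known, while $a=(a_1,\dots,a_d)$ and the initial vector $x_0\in\mathbb R^k$ are unknown. The covariates $Z(t_i)$ are observed, $\sigma>0$, and the errors are independent $N(0,1)$ variables, independent of $Z$. The target is $a_l(t_0)$ for a fixed $t_0\in(0,1)$.

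Existing theory does not settle this question. The asymptotic results of Chen and Wu (2008a) invert a matrix $\gamma(t)\gamma(t)^T$, which has rank one and is therefore singular when $d\ge2$. Chen and Wu (2008b) analyzed a linear model with an additive time-varying term. Lian (2009) used several independent experiments, and Xue, Miao, and Wu (2010) studied sieve least squares under identifiability assumptions. Martinelli (2022) gave structural rank conditions for time-varying parameters when the known inputs can be assigned, but no rates.

The information that separates the coefficients lies in the fine fluctuations of the covariates. Related effects are known in linear regression. Phillips, Li, and Gao (2017) handled the singular local design caused by integrated regressors, and Datta and Stein (2025) characterized estimability of a constant slope under Gaussian spatial confounding. In probability, Hairer and Mattingly (2011) showed that a polynomial in Brownian motion with Lipschitz coefficients cannot be small unless its coefficients are. Hairer and Pillai (2013, prop. 1) proved a corresponding interpolation inequality for rough paths and iterated it. Our Lemma 2 is an inequality of that kind. The main new step is a construction showing that its iteration is sharp in every regular nonlinear model (2). To our knowledge, neither the resulting criterion nor the rates have been obtained before.

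Section 2 defines the index $w$ and the estimator, and Section 3 states the main theorem. Section 4 allows infinitely many coefficients. Section 5 gives examples and Section 6 a discussion. Conditions and proofs are in the Appendix.

## 2. A TWO-STAGE LOCAL ESTIMATOR

### 2.1 The Index of a Coefficient

Let $m=\lceil\beta\rceil-1$. The norm $\|a\|_\beta$ is the sum of the supremum norms of $a,\dots,a^{(m)}$ and the $(\beta-m)$-Hölder constant of $a^{(m)}$.

Covariate $Z_j$ has a noninteger roughness index $H_j$, with $1/2\le H_1\le\dots\le H_p$. The standard example takes independent processes, $Z_j$ being a smooth function plus the $\lfloor H_j\rfloor$-fold integral of a fractional Brownian motion with Hurst parameter $H_j-\lfloor H_j\rfloor$. The state inherits roughness from $Z_1$, so we give the coordinates of $U$ the indices

$$\eta=(H_1+k,\dots,H_1+1,H_1,\dots,H_p).$$

Coordinate $j$ is called *rough* if $\eta_j<\beta$. For a multi-index $\alpha$, write $\partial^\alpha$ for differentiation in $u$ and define the weight

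$$\omega(\alpha)=\prod_j\,(1-\eta_j/\beta)_+^{\alpha_j},\qquad 0^0=1. \tag{4}$$

For $w>0$ the set $\mathcal J_w=\{\alpha:\omega(\alpha)\ge w\}$ is finite. Put

$$V_w(u,\theta)=\operatorname{span}\{\nabla_\theta\partial^\alpha F(u,\theta):\alpha\in\mathcal J_w\}\subset\mathbb R^d,$$

and let $\mathbf e_l$ be the $l$th unit vector. A point $(u^0,\theta^0)$ is *regular* if $\partial F/\partial z_1\ne0$ there and, on some neighborhood, the dimensions of $V_w$ and $V_w+\mathbb R\mathbf e_l$ are constant for every $w>0$. At such a point the *index* of $a_l$ is

$$w_l=\max\{w>0:\mathbf e_l\in V_w\}, \tag{5}$$

with $w_l=0$ if the set is empty.

Suppose that $F$ is analytic on a connected open set and depends on $z_1$. The generic dimensions are monotone in $w$ and change only finitely often, and each is attained off a proper analytic subset. Hence almost every point is regular, and $w_l$ is the same at all regular points.

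### 2.2 The Estimator

Let $\mathcal N=\mathcal U\times\Theta$ be a product of small open balls about a regular point. Let $\mathcal P$ consist of the pairs $(a,x_0)$ with $\|a\|_\beta\le L$, $|x_0|\le L$, and $(U(t_0),a(t_0))\in\mathcal N$. Suppose that $w=w_l>0$, and set

$$b=n^{-1/(2\beta+2k+w)},\qquad h=b^w,\qquad\text{so that}\qquad nhb^{2\beta+2k}=1. \tag{6}$$

Minima below may be replaced by values within $1/n$ of the infimum.

The first stage reconstructs $U$. Let $\tilde Z$ interpolate the $Z(t_i)$ linearly. Among solutions $\tilde X$ of (2) with covariate $\tilde Z$, $\|\tilde a\|_\beta\le L$, and $|\tilde x_0|\le L$, choose one that minimizes

$$\max_{\nu\le n}\Big|n^{-1}\sum_{i\le\nu,\ i\text{ even}}\{Y_i-\tilde X(t_i)\}\Big|. \tag{7}$$

Write $\tilde U=(\tilde X,\dots,\tilde X^{(k-1)},\tilde Z)$.

The second stage estimates $\partial^\alpha F\{\tilde U(t_0),a(t_0)\}$ for each $\alpha\in\mathcal J_w$. Its weights balance worst-case bias against standard deviation, as in Donoho (1994). Let $J$ be the largest order in $\mathcal J_w$, fix an integer $N\ge J+5\beta+3$, and let $I=[t_0,t_0+(J+2)h]$. For functions $q(t,u)$ put

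$$\|q\|_{[N]}=\max_{|\alpha|\le N}\sup_u\|\partial^\alpha q(\cdot,u)\|_\beta .$$

For $\psi$ vanishing outside $I$ and having $k+1$ square-integrable derivatives on $\mathbb R$, define

$$\operatorname{bias}_\alpha(\psi)=\sup_{\|q\|_{[N]}\le1}\Big|\int\psi(t)\,q\{t,\tilde U(t)\}\,dt-\partial^\alpha q\{t_0,\tilde U(t_0)\}\Big|,$$

$$\pi(\psi)=h^{1/2}b^\beta\big(\|\psi\|_{L^2}+b^{k+1}\|\psi^{(k+1)}\|_{L^2}\big).$$

Let $\psi_\alpha$ minimize the convex criterion $\operatorname{bias}_\alpha+\pi$, and put

$$\hat D_\alpha=(-1)^k\,\frac2n\sum_{i\text{ odd}}\psi_\alpha^{(k)}(t_i)Y_i .$$

Finally, $\hat a_l$ is the $l$th coordinate of a minimizer of $\max_{\alpha\in\mathcal J_w}|\hat D_\alpha-\partial^\alpha F\{\tilde U(t_0),\theta\}|$ over $\theta\in\bar\Theta$.

## 3. ASYMPTOTIC RESULTS

Risks are conditional on $Z$, which plays the role of a fixed design.

**Theorem 1.** Assume Conditions 1–3 of the Appendix, and let $\mathcal N$ be a sufficiently small neighborhood of a regular point. Suppose that $w_l>0$, and put

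$$r_n=n^{-\beta w_l/(2\beta+2k+w_l)} .$$

For each $\varepsilon\in(0,1)$ there are constants $0<c_1<C_1$ and, for large $n$, events $\Omega_n$ determined by $Z$ with $P(\Omega_n)\ge1-\varepsilon$, on which (a) and (b) hold.

(a) $\displaystyle\sup_{\mathcal P}P\{|\hat a_l-a_l(t_0)|>C_1r_n\mid Z\}\le\varepsilon$.

(b) For every $(a,x_0)\in\mathcal P$ there is an $a^*$ with $\|a^*-a\|_\beta\le\varepsilon$ such that every estimator of the $l$th coefficient at $t_0$ errs by more than $c_1r_n$, with conditional probability at least $1/4$, under $(a,x_0)$ or under $(a^*,x_0)$. The estimator may use the whole path of $Z$.

If instead $w_l=0$, then (c) holds almost surely.

(c) For every $(a,x_0)\in\mathcal P$ there are functions $a^*$, arbitrarily close to $a$ in $\|\cdot\|_\beta$, that produce the same trajectory and have $a^*_l(t_0)\ne a_l(t_0)$.

Thus $a_l(t_0)$ is identifiable exactly when $w_l>0$, and $r_n$ is then the minimax rate near every interior point of $\mathcal P$. There is no logarithmic factor.

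*Remark 1.* The product in (4) reflects a sequence of bandwidths. Suppose that a derivative of $F$ is known along the trajectory with error $r^\beta$. On intervals of length $r$, coordinate $j$ fluctuates by $r^{\eta_j}$. This reveals the next derivative in direction $j$ with error $r^{\beta-\eta_j}$, and the next bandwidth is therefore $r^{1-\eta_j/\beta}$. With two bandwidths this resembles the undersmoothing and resmoothing of Fan and Zhang (1999). Part (b) shows that no method improves on the sequence, however long it is.

*Remark 2.* For $k=1$ and $\beta=2$ the exponent is at most $2/7$. Under our conditions, the rate $n^{-2/5}$ reported by Chen and Wu (2008a) thus cannot hold uniformly over a Hölder ball. If the covariate in (1) has index above $\beta$, neither coefficient is identifiable at a generic point.

*Remark 3.* The coefficients are not assumed independent of $Z$, and the alternative in (b) depends on its path. This is appropriate when coefficients and covariates arise from the same biological process.

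## 4. A MODEL WITH INFINITELY MANY COEFFICIENTS

Theorem 1 places no limit on $d$, which suggests dropping the parametric form. Take $k=p=1$, write $H=H_1$, and consider

$$X'(t)=\varphi\{t,Z(t)\}-g\{X(t)\},\qquad |X(0)|\le L, \tag{8}$$

with $g$ known, bounded, and Lipschitz. Let $\mathcal A$ be the class of $\varphi$ that are real for real $z$, holomorphic in the strip $|\operatorname{Im}z|<\pi/4$, and satisfy $\sup_z\|\varphi(\cdot,z)\|_\beta\le L$ on that strip. At time $t_0$ the covariate takes one value only. The target $\varphi(t_0,z)$ is the response that another value would have produced.

**Theorem 2.** Assume Conditions 2 and 3 with $1/2\le H<\min(1,\beta)$. Let $\hat\varphi$ minimize (7) over model (8). For real $z\ne Z(t_0)$ put

$$\kappa=\frac{\log\tanh|z-Z(t_0)|}{\log(1-H/\beta)}>0 .$$

Almost surely, for every such $z$ and every $\varepsilon>0$:

(a) $P\{|\hat\varphi(t_0,z)-\varphi(t_0,z)|>(\log n)^{-\kappa+\varepsilon}\mid Z\}\to0$ uniformly over $\varphi\in\mathcal A$ and $|X(0)|\le L$.

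(b) For large $n$, every estimator errs by more than $(\log n)^{-\kappa-\varepsilon}$, with conditional probability at least $1/4$, for some $\varphi\in\mathcal A$.

One trajectory therefore identifies the whole response curve at $t_0$, although that curve changes with time.

## 5. EXAMPLES

Table 1 lists generic indices and rates for $\beta=2$ and one Brownian covariate. The weights of $\partial_z$, $\partial_z^2$, and $\partial_{x^{(k-1)}}$ are then $3/4$, $9/16$, and $1/4$. The constants $c$ and $c'$ are known. To meet Condition 1, we alter $F$ outside a compact set that contains the trajectories of interest.

*Table 1. Indices and minimax rates*

| Model | Coefficients | Index | Rate |
|---|---|---|---|
| $X'=a_1+a_2Z-cX$ | $a_1,a_2$ | $3/4$ | $n^{-2/9}$ |
| $X'=a_1+a_2Z-a_3X$ | $a_2$ | $3/4$ | $n^{-2/9}$ |
| | $a_1,a_3$ | $1/4$ | $n^{-2/25}$ |
| $X'=a_1+a_2Z/(a_3+Z)-cX$ | $a_1,a_2,a_3$ | $9/16$ | $n^{-6/35}$ |
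| $X''=c'a_1ZX-a_2(X'+cX)-cX'$ | $a_1,a_2$ | $3/4$ | $n^{-6/35}$ |

In the second model, the clearance rate is identified through the roughness of the state itself. It ceases to be identifiable when $\beta<3/2$.

In the third model, one drug concentration identifies a baseline, a maximal effect, and a half-maximal concentration, all varying in time.

The fourth model results from eliminating the unobserved infected cells $T^*$ from $T^{*\prime}=a_1ZX-a_2T^*$ and $X'=c'T^*-cX$, with the target-cell count $Z$ treated as a covariate. Both the infection rate and the death rate of infected cells are identifiable.

## 6. SUMMARY AND DISCUSSION

At regular points of model (2), the index (5) decides both identifiability and the optimal rate. The rates are slow, and they depend strongly on which coefficients are allowed to vary.

Several restrictions remain. Hidden compartments are covered only when they can be eliminated to give (2). Covariates are measured without error, and the estimator uses $\beta$, $L$, $w_l$, and $\mathcal N$. Singular points and the boundary cases $\beta=\eta_j$ are excluded. The first stage is a nonconvex fit, and we have not studied its numerical performance.

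## APPENDIX: PROOFS OF THEOREMS

Let $k_j=\lfloor H_j\rfloor$, and let $Z_j^s$ be $Z_j$ minus its Taylor polynomial of degree $k_j$ at $s$. For a block $[s,s+r]\subset[0,1]$ and $v\in[0,1]$, put $B_j(v)=r^{-H_j}Z_j^s(s+rv)$. With $\mathcal I$ denoting integration from $0$, let

$$\mathbf B(v)=\big(\mathcal I^iB_j(v):\ 0\le i\le k,\ H_j<\beta\big).$$

We use the following conditions.

1. $F$ is infinitely differentiable, $F$ and each of its derivatives are bounded, and $\beta\ne\eta_j$ for all $j$.
2. $Z_j$ has $k_j$ continuous derivatives, and $E|Z_j^{(k_j)}(t)-Z_j^{(k_j)}(s)|^M\le C_M|t-s|^{M(H_j-k_j)}$ for every $M$.
3. For every $M$, the vector $(\mathbf B(1/M),\mathbf B(2/M),\dots,\mathbf B(1))$ has a density that is bounded uniformly over blocks.

The standard example of Section 2.1 satisfies Condition 2. In that example the vector in Condition 3 is Gaussian, with a covariance that does not depend on the block. A nontrivial combination of the entries for one $j$ integrates a fractional Brownian motion of parameter $H'$ against a nonzero measure $\mu$ on $(0,1]$. Its variance is a positive multiple of $\int|\hat\mu(y)-\hat\mu(0)|^2|y|^{-2H'-1}dy>0$. Hence Condition 3 holds.

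Throughout, $D=\lceil4\beta\rceil+1$, and $\epsilon_0>0$ is small in terms of $\beta$, $k$, and the $H_j$. By Kolmogorov's continuity theorem, we may work on an event of probability at least $1-\varepsilon/2$ on which $\|Z_j\|_{H_j-\epsilon_0}\le C$. Constants may depend on $\varepsilon$, but not on $n$ or on the point of $\mathcal P$. For a function $q(t,u)$ we write

$$\bar q(t)=q\{t,U(t)\},\qquad \bar q_\alpha(t)=\partial^\alpha q\{t,U(t)\}.$$

Repeated use of (2) bounds $X^{(k)}$ in the Hölder norm of order $\min(\beta,H_1-\epsilon_0)$. Thus $\|U_j\|_{\eta_j-\epsilon_0}\le C$ for rough $j$, and $\|U_j\|_\beta\le C$ for other $j$. Let $T_{s,j}$ be the Taylor polynomial of $U_j$ at $s$ of degree $\lfloor\eta_j\rfloor$ if $j$ is rough, and let $T_{s,j}=U_j$ otherwise. Then

$$\|T_s\|_\beta\le C,\qquad |U_j-T_{s,j}|(t)\le C|t-s|^{\eta_j-\epsilon_0}\le C|t-s|^{1/4}. \tag{A.1}$$

Put $F_j(s)=(\partial F/\partial z_j)\{U(s),a(s)\}$. If $H_1+1<\beta$, the mean value theorem and (A.1) give

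$$X^{(k)}(t)=F\{T_s(t),a(t)\}+\sum_{j:H_j=H_1}F_j(s)Z_j^s(t)+O(|t-s|^{H_1+\epsilon_0}).$$

The first term is a polynomial of degree at most $k_1$, up to $O(|t-s|^{k_1+1})$. Integrate $i$ times from $s$, and denote this operation by $\mathcal I_s^i$. If $X^{(k-i)}$ is rough, its Taylor remainder at $s$ is therefore

$$\sum_{j:H_j=H_1}F_j(s)\,\mathcal I_s^iZ_j^s(t)+O(|t-s|^{H_1+i+\epsilon_0}). \tag{A.2}$$

For a polynomial $P$, let $|P|$ be its largest absolute coefficient. For $G$ on $[0,1]$, define

$$\|G\|_*=\sup\Big\{\int_0^1G\phi:\ \phi\in C_c^\infty(0,1),\ \|\phi^{(k+1)}\|_\infty\le1\Big\}\le\int_0^1|G| .$$

**Lemma 1.** Let $P(v,y)$ range over nonzero polynomials of degree at most $D_1=D+m$. Then

$$\xi_0(s,r)=1+\|\mathbf B\|_{1/4}+\sup_P\frac{|P|}{\|P(\cdot,\mathbf B(\cdot))\|_*}$$

has moments of every order, bounded uniformly over blocks.

*Proof.* If $\mathbf B$ is empty, this is equivalence of norms. Otherwise let $d_1$ be its dimension. Kolmogorov's theorem bounds the moments of $\|\mathbf B\|_{1/4}$.

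Fix $M>D_1$ and $P$ with $|P|=1$. By Lagrange interpolation, $|P(\nu/M,\cdot)|\ge c_M>0$ for all but at most $D_1$ values of $\nu\in\{1,\dots,M\}$. The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_K|Q|\le\{4d_1\operatorname{vol}(K)/\operatorname{vol}(E)\}^{D_1}\sup_E|Q|$$

for a polynomial $Q$ of degree at most $D_1$ and a measurable subset $E$ of a convex body $K\subset\mathbb R^{d_1}$. For small $x$ take $R=x^{-1/(4d_1D_1)}$. For nonexceptional $\nu$, the set $\{|y|\le R:|P(\nu/M,y)|\le2x\}$ then has volume at most $C_Mx^{3/(4D_1)}$. For exceptional $\nu$, its volume is at most $Cx^{-1/(4D_1)}$. By Condition 3,

$$P\{\|\mathbf B\|_\infty\le R,\ \|P(\cdot,\mathbf B)\|_\infty\le2x\}\le C_Mx^{(3M-4D_1)/(4D_1)}.$$

An $x^2$-net of $\{|P|=1\}$ has at most $x^{-C}$ elements, with $C$ independent of $M$. It approximates every $P$ within $x$ on $|y|\le R$. Since $M$ is arbitrary, the probability that $\inf_{|P|=1}\|P(\cdot,\mathbf B)\|_\infty\le x$ is $O(x^A)$ for every $A$.

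Finally, suppose that $\|G\|_\infty\ge x$ and $\|G\|_{1/4}\le\Lambda$. Then $G$ keeps one sign, with $|G|\ge x/2$, on an interval of length of order $(x/\Lambda)^4$. Testing against a bump there gives $\|G\|_*\ge C^{-1}x(x/\Lambda)^{4(k+2)}$. Apply this with $\Lambda=C(1+\|\mathbf B\|_{1/4})^{D_1}$. ∎

**Lemma 2.** Let $N_0=D+m+1$. There is a fixed power $\xi$ of $\xi_0$ such that, whenever $\|q\|_{[N_0]}\le1$ and $|F_1(s)|\ge C^{-1}$,

$$\sup_{[s,s+r]}|\bar q|+\sum_{j\text{ rough}}r^{\eta_j}|\partial_jq\{s,U(s)\}|\le C\xi(s,r)\{\|\bar q(s+r\,\cdot)\|_*+r^\beta\}. \tag{A.3}$$

If $q$ depends only on $(t,z)$, the bound holds without any assumption on the state equation.

*Proof.* Let $R(v)$ have entries $r^{-\eta_j}(U_j-T_{s,j})(s+rv)$ for rough $j$. By (A.2), $R=\Lambda\mathbf B+O(r^{\epsilon_0})$ for a bounded linear map $\Lambda$. This map has a bounded right inverse, because $|F_1(s)|\ge C^{-1}$.

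Expand $q$ in $u$ about $T_s(t)$ through order $D-1$. The coefficient functions $\partial^\gamma q\{t,T_s(t)\}$ are bounded in $\|\cdot\|_\beta$, so we may replace them by their Taylor polynomials at $s$. This gives

$$\bar q(s+rv)=P\{v,R(v)\}+O(r^\beta\xi_0^D),$$

where $P$ has degree at most $D_1$ and the coefficient of $y_j$ is $r^{\eta_j}\partial_jq\{s,U(s)\}$. Applying the definition of $\xi_0$ to $P(v,\Lambda\,\cdot)$ yields

$$|P|\le C\xi_0\big\{\|\bar q(s+r\,\cdot)\|_*+r^\beta\xi_0^D+|P|\xi_0^Dr^{\epsilon_0}\big\}.$$

If $C\xi_0^{D+1}r^{\epsilon_0}\le1/2$, the last term can be absorbed, and (A.3) follows. Otherwise $r^\beta\xi_0^{\beta(D+1)/\epsilon_0}$ is bounded below, and (A.3) holds because its left side is bounded. For the last assertion, omit the state coordinates from $R$. ∎

The next lemma uses the partition of unity method of Whitney (1934).

**Lemma 3.** Let $\rho:\mathbb R\to(0,1]$ be 1-Lipschitz and bounded away from zero, and let $|\phi|\le1$. Suppose that for all $s$ and all $r\ge\rho(s)$, the function $\phi$ is within $r^\beta$ of a polynomial of degree at most $m$ on $[s-r,s+r]$. Then there is a $\tilde\phi$ with

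$$\|\tilde\phi\|_\beta\le C,\qquad |\tilde\phi-\phi|\le C\rho^\beta,$$

that vanishes at distance more than $2\sup\rho$ from the support of $\phi$. The constant depends only on $\beta$.

*Proof.* Define $s_\nu$, $\nu\in\mathbb Z$, by $s_0=t_0$ and $s_{\nu+1}=s_\nu+\rho(s_\nu)/4$. Adjacent cells $[s_\nu,s_{\nu+1}]$ have comparable lengths. Take a smooth partition of unity $\chi_\nu$, supported in $[s_{\nu-1},s_{\nu+1}]$, with $|\chi_\nu^{(i)}|\le C\rho(s_\nu)^{-i}$ for $i\le m+1$. Let $P_\nu$ be the polynomial for $s=s_\nu$ and $r=\rho(s_\nu)$, chosen to be zero if $\phi$ vanishes on that interval.

Put $\tilde\phi=\sum\chi_\nu P_\nu$, so that $|\tilde\phi-\phi|\le C\rho^\beta$. On a cell, $\tilde\phi=P_\nu+\chi_{\nu+1}(P_{\nu+1}-P_\nu)$ and $|P_{\nu+1}-P_\nu|\le C\rho^\beta$. Hence $|\tilde\phi^{(m+1)}|\le C\rho^{\beta-m-1}$.

It follows that $\tilde\phi$ is within $Cr^\beta$ of a polynomial of degree at most $m$ on every $[s-r,s+r]$. For $r<\rho(s)/2$ use Taylor's theorem, and otherwise use the hypothesis. A bounded function with this property has $\|\cdot\|_\beta\le C$ (Campanato 1964). ∎

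**Lemma 4.** Fix $w>0$, and let $\mathbf F_w=(\partial^\alpha F)_{\alpha\in\mathcal J_w}$. The following hold near a regular point.

(i) If $w\le w_l$, then $|\theta_l'-\theta_l|\le C|\mathbf F_w(u,\theta')-\mathbf F_w(u,\theta)|$.

(ii) There is a smooth matrix $G(u,\theta',\theta)$ such that $\theta''=\theta'+G\{\mathbf F_w(u,\theta')-\mathbf F_w(u,\theta)\}$ satisfies $\mathbf F_w(u,\theta'')=\mathbf F_w(u,\theta)$.

*Proof.* Choose a subvector $\Phi_1$ of $\mathbf F_w$ whose $\theta$-gradients form a basis of $V_w$. Complete it to coordinates $(u,\Phi_1,\Phi_2)$ ranging over a box. A function whose $\theta$-gradient lies in $V_w$ depends only on $(u,\Phi_1)$. This applies to $\mathbf F_w$, and also to $\theta_l$ when $w\le w_l$, which proves (i).

For (ii), let $\theta''$ have the coordinates $\Phi_1(u,\theta)$ and $\Phi_2(u,\theta')$. Obtain $G$ by integrating the derivative of the inverse chart along the segment from $\Phi_1(u,\theta')$ to $\Phi_1(u,\theta)$. ∎

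We take $\bar{\mathcal N}$ inside a neighborhood on which $|\partial F/\partial z_1|$ is bounded below, the dimensions are constant, and Lemma 4 holds for the finitely many positive weights that are at least $w_l$. (If $w_l=0$, Lemma 4 is not needed.) The path $(U,a)$ stays in this neighborhood for times near $t_0$. Note that $r_n=h^\beta$.

### Proof of Theorem 1(a)

*Step 1: The first stage.* Let $\delta_n=n^{-1/2+\epsilon_0}$, so that $\|\tilde Z-Z\|_\infty\le C\delta_n$. By Gronwall's inequality and Kolmogorov's maximal inequality, the true parameter makes (7) at most $C\delta_n$ with probability tending to one. On that event, $\Delta=\tilde X-X$ satisfies

$$\sup_t\Big|\int_0^t\Delta\Big|\le C\delta_n. \tag{A.4}$$

Cover $I$ by consecutive blocks of length $r=\delta_n^{1/(\beta+k+1)}$. By Lemma 1, $\xi\le n^{\epsilon_0}$ on all of them with probability tending to one. On one block, let $M=\sum_{i<k}\sup|\Delta^{(i)}|$. With $q=F(u,\tilde a)-F(u,a)$, we have $\Delta^{(k)}=\bar q+O(M+\delta_n)$. Integration by parts and (A.4) give $\|\Delta^{(k)}(s+r\,\cdot)\|_*\le Cr^\beta$. Lemma 2 then yields

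$$\sup|\Delta^{(k)}|\le Cn^{\epsilon_0}(r^\beta+M).$$

Interpolating between this bound and (A.4) on the block gives

$$M\le C\big(r^{-k}\delta_n+r\sup|\Delta^{(k)}|\big)\le Cn^{\epsilon_0}(r^{\beta+1}+rM).$$

Hence $M\le Cn^{\epsilon_0}r^{\beta+1}$. Since $(\beta+1)/(\beta+k+1)>\beta/(\beta+k)$ and $\epsilon_0$ is small,

$$\sup_I|\tilde U-U|\le Cb^\beta. \tag{A.5}$$

*Step 2: A stability inequality.* Let $\|q\|_{[N]}\le1$ and $S(q)=\sup_{\pi(\psi)\le1}\int\psi\bar q$. We show that

$$|\bar q_\alpha(t_0)|\le C_2h^\beta\{1+S(q)\},\qquad\alpha\in\mathcal J_w. \tag{A.6}$$

Put $\mu(s)=\|\bar q(s+b\,\cdot)\|_*$. Take disjoint blocks in $I$ of length $b$ with left ends $s_\nu$. Test against $\psi=\sum\mu(s_\nu)\phi_\nu\{(t-s_\nu)/b\}$, with each $\phi_\nu$ nearly extremal. This gives $b\sum\mu(s_\nu)^2\le Chb^{2\beta}S(q)^2$.

Write $\|\cdot\|_{(\varrho)}$ for the $L^\varrho$ norm with respect to $ds/h$. Averaging over shifts of the blocks gives $\|\mu\|_{(2)}\le Cb^\beta S(q)$ on $[t_0,t_0+(J+1)h]$.

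Choose $0=\alpha^0,\dots,\alpha^{|\alpha|}=\alpha$, each obtained from the last by raising one rough coordinate by one. Put $r_i=b^{\omega(\alpha^i)}\le h$, and fix $2>\varrho_0>\dots>\varrho_{|\alpha|}=1$. By Lemma 1 and Markov's inequality, we may assume that $\xi(t_0,h)$ and any finitely many norms $\|\xi(\cdot,r_i)\|_{(\varrho)}$ on $I$ are bounded.

Lemma 2 gives $|\bar q(s)|\le C\xi(s,b)\{\mu(s)+b^\beta\}$. By Hölder's inequality, the bound

$$\|\bar q_{\alpha^i}\|_{(\varrho_i)}\le Cr_i^\beta\{1+S(q)\}\quad\text{on }[t_0,t_0+(J+1-i)h] \tag{A.7}$$

therefore holds for $i=0$. If step $i$ raises coordinate $j$, Lemma 2 applied to $\partial^{\alpha^i}q$ gives

$$|\bar q_{\alpha^{i+1}}(s)|\le C\xi(s,r_i)\,r_i^{-\eta_j}\Big\{r_i^{-1}\int_s^{s+r_i}|\bar q_{\alpha^i}|+r_i^\beta\Big\}.$$

Averaging does not increase $L^\varrho$ norms, and $r_i^{\beta-\eta_j}=r_{i+1}^\beta$. Thus Hölder's inequality proves (A.7) for $i+1$. A last application of Lemma 2, to $\partial^\alpha q$ on $[t_0,t_0+h]$, proves (A.6).

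*Step 3: The risk.* The set $\{\psi:\pi(\psi)\le C_2h^\beta\}$ is convex and weakly compact. The function $\bar q_\alpha(t_0)-\int\psi\bar q$ is affine in each argument and weakly continuous in $\psi$. The minimax theorem (Fan 1953) therefore allows us to exchange the minimum and the supremum:

$$\min_{\pi(\psi)\le C_2h^\beta}\ \sup_{\|q\|_{[N]}\le1}\Big\{\bar q_\alpha(t_0)-\int\psi\bar q\Big\}=\sup_{\|q\|_{[N]}\le1}\{\bar q_\alpha(t_0)-C_2h^\beta S(q)\}\le C_2h^\beta .$$

The ball of $q$'s is symmetric, so the bound holds for absolute values. By (A.5), replacing $U$ by $\tilde U$ costs at most $Cb^\beta(1+\|\psi\|_{L^1})\le C\{b^\beta+\pi(\psi)\}$. Hence

$$\operatorname{bias}_\alpha(\psi_\alpha)+\pi(\psi_\alpha)\le Ch^\beta .$$

Condition on $Z$ and the even observations, and write $\psi=\psi_\alpha$. Plancherel's identity gives $h^{1/2}b^{\beta+i}\|\psi^{(i)}\|_{L^2}\le\pi(\psi)$ for $i\le k+1$. By (6),

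$$\operatorname{var}(\hat D_\alpha)\le Cn^{-1}\big(\|\psi^{(k)}\|_{L^2}^2+n^{-2}\|\psi^{(k+1)}\|_{L^2}^2\big)\le C\pi(\psi)^2 .$$

The mean of $\hat D_\alpha$ differs from $(-1)^k\int\psi^{(k)}X=\int\psi F(U,a)$ by at most $Cn^{-1}\|(\psi^{(k)}X)'\|_{L^1}\le C\pi(\psi)$. Also $\|F(u,a(t))\|_{[N]}\le C$. With (A.5), these bounds give

$$\hat D_\alpha-\partial^\alpha F\{\tilde U(t_0),a(t_0)\}=O_P(h^\beta)$$

uniformly over $\mathcal P$. The definition of $\hat a_l$ and Lemma 4(i) complete the proof. ∎

### Proof of Theorem 1(b)

Let $1=\omega_0>\dots>\omega_K=w_l$ be the values of $\omega$ in $[w_l,1]$. Put $b_\ell=b^{\omega_\ell}$, so that $b_0=b$ and $b_K=h$. We perturb $a$ at scale $h$ and then hide the perturbation by corrections at the scales $b_{K-1},\dots,b_0$.

*Step 1: Local bandwidths.* We enlarge each $b_\ell$ where $Z$ oscillates unusually strongly. Fix $\tau>0$ such that $\tau(\beta+D)\le\beta\omega(\gamma)$ for every $\gamma$ supported on rough coordinates with $|\gamma|<D$. For a dyadic interval $Q\subset[0,1]$, put

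$$O(Q)=\max_j|Q|^{k_j-H_j}\operatorname{osc}_QZ_j^{(k_j)}.$$

By Condition 2 and Kolmogorov's theorem, $O(Q)$ has uniformly bounded moments of every order.

Set $\rho_K\equiv h$. For $\ell=K-1,\dots,0$, call $Q$ *$\ell$-bad* if $b_\ell\le|Q|\le4h$ and either $O(Q)$ or $\max_{i>\ell}\inf_Q\rho_i/b_i$ exceeds $(|Q|/b_\ell)^\tau$. Define the 1-Lipschitz function

$$\rho_\ell(t)=\max\Big[b_\ell,\ \max_{Q\ \ell\text{-bad}}\{2|Q|-\operatorname{dist}(t,Q)\}\Big].$$

We claim that $\rho_\ell(t)/b_\ell$ has moments of every order, bounded uniformly in $t$ and $n$. If this holds for all $i>\ell$, then $Q$ is $\ell$-bad with probability at most $C_A(|Q|/b_\ell)^{-A}$ for every $A$. For $x\ge1$, the event $\rho_\ell(t)>2xb_\ell$ requires a bad $Q$ with $|Q|>xb_\ell$ within distance $2|Q|$ of $t$. There are at most six candidates of each length, and the claim follows by induction.

A union bound and Markov's inequality now allow us to assume that

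$$\sup\rho_\ell\le2(b_\ell b_{\ell+1})^{1/2}=o(b_{\ell+1})\quad(\ell<K),\qquad\sum_{|t_i-t_0|\le3h}\rho_0(t_i)^{2\beta+2k}\le C. \tag{A.8}$$

The second bound uses (6).

Let $\ell<K$, let $s$ be near $t_0$, and suppose that $\rho_\ell(s)\le r\le h$. Put $x=r/b_\ell$. At most two dyadic intervals with length in $[2r,4r)$ are needed to cover $[s-r,s+r]$. Neither is $\ell$-bad, since otherwise $\rho_\ell(s)\ge3r$. With (A.2), this gives, for $|t-s|\le r$,

$$|U_j-T_{s,j}|(t)\le Cr^{\eta_j}x^\tau,\qquad\rho_i(t)\le C(b_ix^\tau+r)\quad(i>\ell). \tag{A.9}$$

*Step 2: Successive corrections.* The path $U$ generated by $(a,x_0)$ is held fixed in this step. To a candidate $a'$ we associate $q(t,u)=F\{u,a'(t)\}-F\{u,a(t)\}$. Let $\lambda\in(0,1)$ be a small constant; the constants $C$ do not depend on it. We construct $a'=a^{[\ell]}$, for $\ell=K,\dots,0$, that equal $a$ for $|t-t_0|\ge h+o(h)$ and satisfy

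$$\|a'-a\|_\beta\le C\lambda,\qquad|a'-a|\le C\lambda h^\beta,\qquad|\bar q_\alpha|\le C\lambda\rho_i^\beta\ \text{ if }i\ge\ell\text{ and }\omega(\alpha)\ge\omega_i. \tag{A.10}$$

The first bound implies $\|q\|_{[M]}\le C_M\lambda$ for every $M$. The second implies $|\bar q_\alpha|\le C\lambda\rho_K^\beta$ for every fixed $\alpha$.

Let $\mathbf n$ be the projection of $\mathbf e_l$ on the orthogonal complement of $V_{\omega_{K-1}}\{U(t_0),a(t_0)\}$, with $\mathbf n=\mathbf e_l$ if $K=0$. By (5), $\mathbf n_l=|\mathbf n|^2$ is bounded below. Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and set

$$a^{[K]}=a+\lambda h^\beta\chi\{(t-t_0)/h\}\,\mathbf n .$$

This satisfies (A.10).

Given $a'=a^{[\ell+1]}$, apply Lemma 4(ii) with $w=\omega_\ell$ and define

$$\phi(t)=G\{U(t),a'(t),a(t)\}\,(\bar q_\alpha(t))_{\alpha\in\mathcal J_{\omega_\ell}},$$

extended by zero. By (A.10), $|\phi|\le C\lambda\rho_{\ell+1}^\beta$. Adding $\phi$ to $a'$ would cancel these $\bar q_\alpha$ exactly, but $\phi$ need not be smooth. We verify that $\phi/(C\lambda)$ meets the hypothesis of Lemma 3 with $\rho=\rho_\ell$.

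For $r\ge h$ the zero polynomial suffices. Let $\rho_\ell(s)\le r\le h$, with $[s-r,s+r]$ meeting the support of $\phi$. Define $\phi_s$ as $\phi$, but with $T_s$ in place of $U$. Its $\|\cdot\|_\beta$ norm on this interval is at most $C\lambda$. It is therefore enough to prove $|\phi-\phi_s|\le C\lambda r^\beta$ there.

Use the Lipschitz property of $G$, and expand $\partial^\alpha q\{t,T_s(t)\}$ about $U(t)$ through order $D-1$. By (A.1), the remainder is at most $C\lambda r^{D/4}\le C\lambda r^\beta$. Every other term is bounded by a constant times

$$|\bar q_{\alpha'}(t)|\,|(U-T_s)^\gamma(t)|,\qquad0<|\gamma|<D,\quad\omega(\alpha')\ge\omega_\ell\,\omega(\gamma), \tag{A.11}$$

with $\gamma$ supported on rough coordinates.

The number $\omega_\ell\omega(\gamma)$ is a value of $\omega$ smaller than $\omega_\ell$. Either it equals $\omega_i$ for some $i>\ell$, or it is below $\omega_K$, in which case we take $i=K$. In both cases

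$$|\bar q_{\alpha'}|\le C\lambda\rho_i^\beta,\qquad b_i\le b_\ell^{\omega(\gamma)}=(r/x)^{\omega(\gamma)}.$$

By (A.9) and the boundedness of $U-T_s$, the term (A.11) is at most

$$C\lambda\big\{r^\beta+r^{\beta\omega(\gamma)+\eta\cdot\gamma}\,x^{\tau(\beta+D)-\beta\omega(\gamma)}\big\}\le C\lambda r^\beta .$$

The last inequality uses the choice of $\tau$ and the elementary bound $\omega(\gamma)\ge1-\eta\cdot\gamma/\beta$.

Lemma 3, applied to each coordinate, now gives $\tilde\phi$ with $\|\tilde\phi\|_\beta\le C\lambda$ and $|\tilde\phi-\phi|\le C\lambda\rho_\ell^\beta$. Put $a^{[\ell]}=a'+\tilde\phi$. Lemma 4(ii) gives (A.10) for $i=\ell$. The bounds for $i>\ell$ persist, because $|\tilde\phi|\le C\lambda\rho_{\ell+1}^\beta$ and $\rho_{\ell+1}\le\rho_i$ by (A.8). The support grows by $o(h)$. This completes the induction.

The corrections are negligible at $t_0$. For the first one, the choice of $\mathbf n$ gives $\phi(t_0)=O(\lambda^2h^{2\beta})$, so $\tilde\phi(t_0)=o(\lambda h^\beta)$. Each later correction is $O(\lambda\rho_{K-1}^\beta)=o(\lambda h^\beta)$. Thus

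$$a_l^{[0]}(t_0)-a_l(t_0)\ge C^{-1}\lambda h^\beta,\qquad|F(U,a^{[0]})-F(U,a)|\le C\lambda\rho_0^\beta. \tag{A.12}$$

*Step 3: Returning to the original trajectory.* We have $\nabla_\theta F\ne0$ on the neighborhood. Otherwise regularity would make $F$ independent of $\theta$ there, and $w_l$ would be zero.

Choose $\chi_1,\dots,\chi_k\in C_c^\infty(0,1)$ with $\mathcal I^i\chi_j(1)=1\{i=j\}$ for $1\le i,j\le k$. Use the cells from the proof of Lemma 3 for $\rho=\rho_0$. On a cell $[s,s+r]$ that meets the support of $a^{[0]}-a$, set

$$a^*(t)=a^{[0]}(t)+r^\beta\sum_j\mu_j\chi_j\{(t-s)/r\}\,\mathbf m,$$

where $\mathbf m$ is a bounded vector with $\mathbf m\cdot\nabla_\theta F\{U(s),a(s)\}=1$. Elsewhere set $a^*=a$.

Let $\Delta=X^*-X$ be the change in the trajectory. Suppose inductively that $\Delta,\dots,\Delta^{(k-1)}$ vanish at $s$. For bounded $\mu$, (A.12) gives on the cell

$$\Delta^{(k)}=r^\beta\Big\{\sum_j\mu_j\chi_j+O(\lambda)+o(|\mu|)\Big\}+O\Big(\sum_{i<k}|\Delta^{(i)}|\Big).$$

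Integrating, we obtain $|\Delta^{(k-i)}|\le C(\lambda+|\mu|)r^{\beta+i}$ and

$$\Psi_i(\mu):=r^{-\beta-i}\Delta^{(k-i)}(s+r)=\mu_i+O(\lambda)+o(|\mu|),\qquad i=1,\dots,k.$$

For a suitable constant $C'$ and large $n$, the continuous map $\mu\mapsto\mu-\Psi(\mu)$ sends the ball $|\mu|\le C'\lambda$ into itself. Brouwer's theorem gives a $\mu$ in that ball with $\Psi(\mu)=0$, and the induction continues on the next cell.

The added bumps have disjoint supports and vanish at $t_0$, which is a cell boundary. Hence $\|a^*-a\|_\beta\le C\lambda$, and the separation in (A.12) is unchanged. Moreover, $|\Delta|\le C\lambda\rho_0^{\beta+k}$, and $\Delta=0$ for $|t-t_0|>3h$. By (A.8), the Kullback–Leibler divergence between the two conditional laws of the data is

$$(2\sigma^2)^{-1}\sum_i\Delta(t_i)^2\le C\lambda^2 .$$

For small $\lambda$, we have $\|a^*-a\|_\beta\le\varepsilon$, and Pinsker's inequality bounds the total variation distance by $1/2$. Every test between the two laws then errs with probability at least $1/4$ under one of them. With (A.12), this proves (b). ∎

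### Proof of Theorem 1(c)

On the neighborhood, $V=\bigcup_{w>0}V_w$ has constant dimension and a smooth frame consisting of vectors $\nabla_\theta\partial^\alpha F$. Differentiating this frame in a rough coordinate gives vectors in $V$. The frame therefore solves a linear differential equation in that coordinate, and its span does not depend on the rough coordinates.

Let $\mathbf n$ be the projection of $\mathbf e_l$ on $V^\perp$. It is a smooth function of $\theta$ and the nonrough coordinates, and $\mathbf n_l=|\mathbf n|^2>0$ because $w_l=0$. Since $\nabla_\theta F\in V$, the flow of $\mathbf n$ in $\theta$ preserves $F(u,\cdot)$.

Let $\chi$ be a smooth bump supported near $t_0$ with $\chi(t_0)=1$. Obtain $a^*(t)$ from $a(t)$ by following this flow for time $\lambda\chi(t)$, with $u=U(t)$. The nonrough coordinates of $U$ have finite $\|\cdot\|_\beta$ norm, so $\|a^*-a\|_\beta=O(\lambda)$. Also $F(U,a^*)=F(U,a)$ and $a_l^*(t_0)>a_l(t_0)$. Uniqueness of solutions completes the proof. ∎

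### Proof of Theorem 2

Constants may now depend on the path of $Z$. Let $z_0=Z(t_0)$ and $y=\tanh(z-z_0)$. This change of variable maps the strip conformally onto the unit disk.

*Part (a).* Put $q=\hat\varphi-\varphi$. The argument for (A.4) applies, and $\Delta$ is Lipschitz, so $\|\Delta\|_\infty\le C\delta_n^{1/2}$ with probability tending to one. By (8), $\sup_t|\int_0^t\bar q|\le C\delta_n^{1/2}$. Since $\bar q$ is uniformly Hölder continuous, $\|\bar q\|_\infty\le n^{-c_2}$ for some $c_2>0$.

Fix $0<\vartheta<1-H/\beta$ and a small $\epsilon>0$ with $\vartheta<1-(H+\epsilon)/\beta$. By Lemma 1 and the Borel–Cantelli lemma, almost surely $\xi(s,r)\le r^{-\epsilon}$ for all small dyadic $r$ and all $s$ in a grid of mesh $r^{4\beta}$ starting at $t_0$. Apply Lemma 2 at the grid points and use Hölder continuity of order $1/4$ between them. For $\|f\|_{[N_0]}\le1$ and $t+r\le1$, this gives

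$$\sup_{[t_0,t]}|\partial_zf\{s,Z(s)\}|\le Cr^{-H-\epsilon}\Big[\sup_{[t_0,t+r]}|f\{s,Z(s)\}|+r^\beta\Big]. \tag{A.13}$$

Let $M=\lfloor(1-\epsilon)\log\log n/\log(1/\vartheta)\rfloor$, so that $\vartheta^M\log n\ge(\log n)^\epsilon$. Cauchy's estimates give $\|\partial_z^jq\|_{[N_0]}\le\Lambda=(CM)^{M+N_0}$ for $j\le M$.

Apply (A.13) successively to $\partial_z^jq/\Lambda$, with $r^\beta$ of order $n^{-c_2\vartheta^j}$. The slack in the choice of $\vartheta$ absorbs the constant at each step, and the interval shrinks by $o(1)$ in total. Thus

$$|\partial_z^jq(t_0,z_0)|\le\Lambda n^{-c_2\vartheta^j}\le\Lambda\exp\{-c_2(\log n)^\epsilon\},\qquad j\le M .$$

Write $q(t_0,z)=\sum q_jy^j$. All $|q_j|$ are at most $2L$. For $j\le M$ they are at most $C^M$ times the last bound, which is smaller than every power of $1/\log n$. Hence

$$|q(t_0,z)|\le C|y|^M\le C(\log n)^{-(1-\epsilon)\log|y|/\log\vartheta}.$$

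Letting $\vartheta\uparrow1-H/\beta$ and $\epsilon\downarrow0$ proves (a).

*Part (b).* Fix $0<H'<H$, and put

$$\vartheta=1-H'/\beta,\qquad M=\lceil\log\log n/\log(1/\vartheta)\rceil,\qquad h=e^{-\sqrt M},\qquad b_j=h^{\vartheta^{j-M}}.$$

Then $b_{j+1}=b_j^\vartheta$, $b_M=h$, and $b_0\le n^{-\sqrt M}$. Let $\zeta(t)=\tanh\{Z(t)-z_0\}$. It is Hölder continuous of an order above $H'$. For large $n$, therefore,

$$|\zeta(t)-\zeta(s)|\le M^{-2}|t-s|^{H'}\qquad\text{on }[t_0-6h,t_0+6h].$$

We construct $\gamma_M,\dots,\gamma_0$, supported within $h+o(h)$ of $t_0$, such that

$$\|\gamma_j\|_\beta\le1,\qquad|A_j|\le b_j^\beta,\qquad\text{where }A_j=\sum_{i\ge j}\binom ij\gamma_i\zeta^{i-j}.$$

Start with $\gamma_M=C^{-1}h^\beta\chi\{(t-t_0)/h\}$, where $\chi$ is the bump from Step 2 of the proof of Theorem 1(b). Given $\gamma_i$ for $i>j$, put

$$Q(t,y)=\sum_{i>j}\binom ij\gamma_i(t)y^{i-j},\qquad\phi(t)=Q\{t,\zeta(t)\}.$$

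For $|s-t_0|\le4h$, we have $\|Q\{\cdot,\zeta(s)\}\|_\beta\le\sum_{i\ge1}M^{-i}\le2/M$. If also $|t-s|\le r$ and $b_j\le r\le2h$, Taylor's formula about $\zeta(t)$ gives

$$|Q\{t,\zeta(s)\}-\phi(t)|\le\sum_{i\ge1}\binom{j+i}j|A_{j+i}(t)|\,|\zeta(s)-\zeta(t)|^i\le\sum_{i\ge1}M^{-i}r^{\beta\vartheta^i+iH'}\le\frac{2r^\beta}M .$$

Taking $s=t_0$ and $r=2h$ shows that $|\phi|\le Ch^\beta/M$, which covers larger $r$.

Lemma 3 thus applies to $M\phi/C$ with $\rho\equiv b_j$. Set $\gamma_j=-\tilde\phi$. Then $\|\gamma_j\|_\beta\le C/M$ and $|A_j|\le Cb_j^\beta/M$, as required. The supports grow by at most $2Mh^{1/\vartheta}=o(h)$ in total.

Now compare $\varphi=0$ with

$$\varphi^*(t,z)=\frac L{M+1}\sum_{j=0}^M\gamma_j(t)\tanh^j(z-z_0)\in\mathcal A .$$

Along the observed covariate path, $|\varphi^*|\le Lb_0^\beta$. By Gronwall's inequality, the Kullback–Leibler divergence is at most $Cnb_0^{2\beta}\to0$.

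Since $\zeta(t_0)=0$, we have $|\gamma_j(t_0)|=|A_j(t_0)|\le b_j^\beta$. Also $b_{M-i}\le h^{1+i(1/\vartheta-1)}$. The terms with $j<M$ therefore sum to $o(h^\beta|y|^M)$, and

$$|\varphi^*(t_0,z)|\ge\frac{h^\beta|y|^M}{CM}=(\log n)^{-\log|y|/\log\vartheta+o(1)} .$$

The two-point argument, with $H'\uparrow H$, proves (b). ∎
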